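# LIMIT THEOREMS FOR RANDOMLY BRACKETED MEANS ON METRIC TREES

Claude

*Autonomous unpublished manuscript*

### Abstract

Weighted interpolation on a metric tree is not associative, so the average of $n$ points depends on where the brackets are placed. The inductive mean uses one particular bracketing, and we ask what a typical one does. For independent and identically distributed integrable data on a locally finite tree, the mean computed along a uniformly random bracketing converges to a deterministic point, which need not be the barycenter. If the data are nondegenerate and have an exponential moment, exactly one of three things happens. The error is Gaussian on the scale $n^{-1/2}$, or it is tight on the scale $n^{-1}$, or it has the intermediate order $n^{-2/3}$ and a limiting distribution given by the Airy function. All three cases occur on the tripod.

*Keywords:* Limit theorem; metric tree; inductive mean; random bracketing; phase transition; Airy function

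2020 Mathematics Subject Classification: Primary 60F05; Secondary 60J80; 62R20

## 1. Introduction

On a metric tree, points can be averaged two at a time. Two points with weights $m$ and $n$ are replaced by the point of weight $m+n$ that divides the geodesic between them in the ratio $n:m$. Absorbing independent and identically distributed (i.i.d.) observations one after another gives the *inductive mean*. Sturm [16] proved that it converges to the barycenter when the variance is finite, and Basrak [2] found its asymptotic behaviour on binary trees. Suppose that the barycenter is a vertex, and let $\mu_1\ge\mu_2\ge\mu_3>0$ be the first moments of the data on the three branches there. If $\mu_1<\mu_2+\mu_3$ then the error is tight on the scale $n^{-1}$. If $\mu_1=\mu_2+\mu_3$ then it is half-normal on the scale $n^{-1/2}$. Away from the vertices it is normal. The same three cases appear for the empirical barycenter, where the first is known as stickiness; see [13], and [14] for recent refinements.

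The analysis in [2] uses an addition on the tripod which, as observed there, is commutative but not associative. The inductive mean corresponds to the expression $((X_1+X_2)+X_3)+\cdots$, one of exponentially many ways of bracketing the sum. Herer [12] collected the values of all bracketings into a set-valued mean, and Es-Sahib and Heinich [7] removed the dependence on the order of operations by symmetrization. The value of a *typical* bracketing does not seem to have been studied.

Let $(T,d)$ be a complete metric tree with a base point $o$. We take it to be locally finite, in the sense that every bounded set meets finitely many edges; edges may be rays. A *bracketing* $B$ is a rooted plane binary tree whose $|B|$ leaves carry points of $T$. It is either a single leaf or a pair $B'B''$ of smaller bracketings. Its mean $M(B)$ is the point on the leaf in the first case, and
$$M(B'B'')=\frac{|B'|}{|B'|+|B''|}M(B')+\frac{|B''|}{|B'|+|B''|}M(B'')$$
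in the second, with the right-hand side taken on the geodesic. Let $X,X_1,X_2,\dots$ be i.i.d. in $T$. Let $B_n$ carry $X_1,\dots,X_n$ on a shape chosen independently and uniformly among all shapes with $n$ leaves. We study the *randomly bracketed mean* $M_n=M(B_n)$.

We show that $M_n$ converges to a deterministic point $b$ whenever $\mathrm E\,d(o,X)<\infty$. The main result describes the error when $X$ is nondegenerate and
$$\mathrm E\,e^{a\,d(o,X)}<\infty\quad\text{for some }a>0. \tag{1}$$
There are again three cases, but the transition occurs at a different place and is of a different kind. The half-normal case disappears. Instead, $n^{2/3}d(b,M_n)$ converges in distribution to a positive multiple of a random variable $V$ with density
$$\sqrt3\,x^{-1/2}\,|\mathrm{Ai}'(x)|,\qquad x>0, \tag{2}$$
where $\mathrm{Ai}$ is the Airy function. No other behaviour is possible under (1).

The closest earlier work concerns parking on random trees, introduced by Lackner and Panholzer [15]. Goldschmidt and Przykucki [11] and Curien and Hénard [6] analysed its phase transition by means of a random walk along a spine, an idea which we borrow. Contat and Curien [5] proved that the critical flux on Cayley trees has order $n^{1/3}$, which matches the order of our $n\,d(b,M_n)$. Parking is monotone, and its threshold is a formula in the first two moments. Our recursion is not monotone and couples the laws on all the branches. We do not solve it. Instead, we use positivity to show that a certain discriminant can vanish only to particular orders.

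Section 2 contains two tools for random bracketings. In Section 3 we prove the law of large numbers and the limit theorem. In Section 4 we specialize to spiders, compare $b$ with the barycenter, and show that all three cases occur.

The problem also has an algorithmic reading. For unit steps, the addition on a spider is the update rule of the Boyer–Moore majority vote [4], and a bracketing is a schedule for merging partial results (cf. [1]). In the sequential algorithm, a candidate's counter grows linearly only if its frequency exceeds $\frac12$. For a random schedule and many equally rare rivals, we find that the threshold tends to $\frac14$ (Example 1).

## 2. Auxiliary results on random bracketings

We write $K$ for constants whose value may change. The metric of a tree is convex along pairs of geodesics (see [16]). Hence, if $B$ carries $x_1,\dots,x_n$ and $\tilde B$ has the same shape and carries $\tilde x_1,\dots,\tilde x_n$, then
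$$n\,d(M(B),M(\tilde B))\le\sum_{i=1}^n d(x_i,\tilde x_i). \tag{3}$$

It is convenient to randomize the size. Let $p_n$ be $2^{1-2n}$ times the number of shapes with $n$ leaves. Let $u_n=4^{-n}\binom{2n}{n}$, with $u_n=0$ for $n<0$. Then
$$\sum_{n\ge1}p_nz^n=1-\sqrt{1-z},\qquad 2np_n=u_{n-1}\sim(\pi n)^{-1/2}.$$
From now on $B$ denotes the random bracketing which is distributed as $B_n$ with probability $p_n$. We write $B',B''$ for independent copies of $B$, and put $\xi=|B'|+|B''|$. With probability $\frac12$, $B$ is a single observation, and otherwise it is distributed as $B'B''$. For a real function $F$ of bracketings, abbreviate
$$F'=F(B'),\qquad F''=F(B''),\qquad F^*=F(B'B'').$$

**Lemma 1.** *Assume (1). Suppose that $|F|$ is at most the sum of $K+d(o,x_i)$ over the points $x_i$ on the leaves. For $|\operatorname{Re}\lambda|\le a$, define the following power series in $z$:*
$$L(z,\lambda)=\mathrm E\,z^{|B|}e^{\lambda F(B)},\qquad R(z,\lambda)=1-z\,\mathrm E\,e^{\lambda F(X)}-\mathrm E\,z^{\xi}\big(e^{\lambda F^*}-e^{\lambda(F'+F'')}\big).$$

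(a) *Wherever the expectation defining $L$ converges absolutely, $(1-L)^2=R$.*

(b) *If $\lambda$ is real, and $R(\cdot,\lambda)$ converges and is positive on $[0,r)$, then $L(\cdot,\lambda)$ converges on $[0,r)$ and equals $1-\sqrt R$.*

(c) *For $0<z<1$, the weights $w_n(z)=\sqrt{1-z}\,u_{n-1}z^{n-1}$ sum to $1$, and*
$$z\sum_{n\ge1}w_n(z)\frac{\mathrm E F(B_n)}{n}=z\,\mathrm E F(X)+\mathrm E\,z^\xi(F^*-F'-F'').$$

*Proof.* The decomposition of $B$ gives $2L=z\,\mathrm Ee^{\lambda F(X)}+\mathrm Ez^\xi e^{\lambda F^*}$. Independence gives $L^2=\mathrm Ez^\xi e^{\lambda(F'+F'')}$. This proves (a).

In (b), $L=1-\sqrt R$ for small $z$, and the right-hand side is analytic along $[0,r)$. The coefficients of $L$ are nonnegative, so by Pringsheim's theorem its radius of convergence is at least $r$.

To obtain (c), differentiate (a) at $\lambda=0$ and use $1-L(z,0)=\sqrt{1-z}$. ∎

Now mark a uniformly chosen leaf of $B_n$, and call its observation $X_0$. Going from the root to this leaf, we split off bracketings $C_1,\dots,C_H$. Let $B^1,B^2,\dots$ be independent copies of $B$, and put $\sigma_h=|B^1|+\dots+|B^h|$. Every marked shape has probability $2^{1-2n}/(np_n)$. Summing over the $2^h$ choices of left and right gives
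$$\mathrm P(H=h,\ (C_1,\dots,C_h)\in A)=\frac{\mathrm P((B^1,\dots,B^h)\in A,\ \sigma_h=n-1)}{u_{n-1}}. \tag{4}$$
In particular, $\sum_h\mathrm P(\sigma_h=m)=u_m$. We will use two consequences.

* If $\ell$ is a stopping time then, on $\{\ell\le H\}$, the law of $(C_1,\dots,C_\ell)$ has density $u_{n-1-\sigma_\ell}/u_{n-1}$ with respect to the law of $(B^1,\dots,B^\ell)$.
* The marked leaf lies in at most one sub-bracketing of any given size $m$. Given that this exists, and given the part outside it, it is distributed as $B_m$.

The next lemma adapts the device of cutting the spine in half from [6, Lemma 1].

**Lemma 2.** *Let $F$ be a real function of bracketings, and let $x_n\ge1$. If $x_n^{-1}\max_{0\le\ell\le A\sqrt n}\sum_{i\le\ell}F(B^i)$ is tight for every $A>0$, then $x_n^{-1}\max_{0\le\ell\le H}\sum_{i\le\ell}F(C_i)$ is tight.*

*Proof.* By Gnedenko's local limit theorem [10, §50],
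$$\sup_m|h^2\mathrm P(\sigma_h=m)-q(m/h^2)|\to0,\qquad q(x)=(2\sqrt\pi)^{-1}x^{-3/2}e^{-1/(4x)}.$$
Hence $\mathrm P(\sigma_h=m)\le Kh^{-2}$. It also follows, by (4), that $H/\sqrt n$ has the limiting density $\frac x2e^{-x^2/4}$ on $(0,\infty)$. We may therefore restrict attention to $A^{-1}\sqrt n\le H\le A\sqrt n$ for a large $A$.

Suppose that $H=h$ and some partial sum exceeds $2x$. Then a partial sum within one of the two halves of $(C_1,\dots,C_h)$ exceeds $x$. Condition on that half in (4), and apply the bound $Kh^{-2}$ to the size of the other half. The probability of our event is at most
$$\frac{Kh^{-2}}{u_{n-1}}\,\mathrm P\Big(\max_{\ell\le A\sqrt n}\sum_{i\le\ell}F(B^i)>x\Big).$$
The factors $h^{-2}/u_{n-1}$ sum to at most $KA$ over the range considered. The claim follows. ∎

## 3. Metric trees

**Theorem 1.** *If $\mathrm E\,d(o,X)<\infty$ then there is a point $b\in T$ such that $\mathrm E\,d(b,M_n)\to0$. The limits $b,\tilde b$ for two such variables $X,\tilde X$ satisfy $d(b,\tilde b)\le\mathrm E\,d(X,\tilde X)$. Under (1), for every $r>0$ there are $K,c>0$ such that*
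$$\mathrm P(d(b,M_n)>r)\le Ke^{-cn},\qquad n\ge1. \tag{5}$$

*Proof.* Assume (1) first. Fix $x\in T$ and put $F(B)=|B|\,d(x,M(B))$. By convexity, $F^*\le F'+F''$. Therefore
$$\Lambda_\ell=\mathrm E\,d(x,X)+\mathrm E[F^*-F'-F'';\,\xi\le\ell]$$
decreases to a limit $\Lambda(x)$ as $\ell\to\infty$. Let $\pi_z$ be the mixture of the laws of the $M_n$ with weights $w_n(z)$. By Lemma 1(c), $\int d(x,\cdot)\,d\pi_z\to\Lambda(x)$ as $z\uparrow1$. In particular, $\Lambda(x)\ge0$.

Given $r>0$, choose $\ell$ with $\Lambda_\ell<\Lambda(x)+r$. Let $F_\ell(B)$ be the sum of $F(C)-(\Lambda(x)+r)|C|$ over the maximal sub-bracketings $C$ of size at most $\ell$. Then
$$F_\ell(B_n)\ge n\big(d(x,M_n)-\Lambda(x)-r\big).$$
The function $R$ associated with $F_\ell$ is a polynomial in $z$ of degree at most $\ell$, with coefficients analytic in $\lambda$. It satisfies
$$R(z,0)=1-z,\qquad\partial_\lambda R(1,0)=\Lambda(x)+r-\Lambda_\ell>0.$$
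Thus, for a small $\lambda>0$, $R(\cdot,\lambda)$ is decreasing on $[0,2]$ and positive at $1$. By Lemma 1(b), $\mathrm Ee^{\lambda F_\ell(B_n)}$ decays exponentially. Hence so does $\mathrm P(d(x,M_n)>\Lambda(x)+r)$.

By (3), the measures $\pi_z$ have bounded second moments. Closed balls are compact, so there is a weak subsequential limit $\pi$ as $z\uparrow1$. For every $x$, we have $\int d(x,\cdot)\,d\pi=\Lambda(x)$, and the preceding paragraph gives $d(x,\cdot)\le\Lambda(x)$ $\pi$-almost everywhere. Thus $d(x,\cdot)=\Lambda(x)$ on the support of $\pi$. Taking $x=b$ in this support gives $\Lambda(b)=0$. This proves (5), and uniform integrability gives $\mathrm E\,d(b,M_n)\to0$.

The bound on $d(b,\tilde b)$ follows from (3). For integrable $X$, approximate $X$ in $L^1$ by bounded variables. Their limit points form a Cauchy sequence, and (3) shows that $M_n$ converges in $L^1$ to the limit of this sequence. ∎

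In the rest of this section we assume that (1) holds and that $X$ is not almost surely constant. Let $T_1,\dots,T_k$ be the components of $T\setminus\{b\}$ which contain $X$ with positive probability. We call them *branches*. Almost surely, all means lie in $\{b\}\cup T_1\cup\dots\cup T_k$. Fix $r>0$ such that no vertex other than possibly $b$ lies within distance $r$ of $b$.

Necessarily $k\ge2$. Indeed, $\min\{d(b,\cdot),r\}$ is concave along geodesics in $\{b\}\cup T_1$. If $k=1$, this would give
$$\mathrm E\,d(b,M_n)\ge\mathrm E\min\{d(b,X),r\}>0,$$
contradicting Theorem 1.

Following [2], let $g_j(x)=d(b,x)$ for $x\in T_j$, and $g_j(x)=-d(b,x)$ otherwise. Put
$$D(B)=|B|\,d(b,M(B)),\qquad G_j(B)=|B|\,g_j(M(B)),\qquad m_j=\mathrm E\,G_j(B)^+\in(0,\infty].$$

The *$k$-spider* consists of $k$ rays $\{(j,x):x\ge0\}$ joined at their origins. The addition of [2] on this space is
$$(i,x)+(i,y)=(i,x+y),\qquad(i,x)+(j,y)=(j,y)+(i,x)=(i,x-y)\quad(i\ne j,\ x\ge y).$$
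A sum is twice a midpoint, so addition is $1$-Lipschitz in each argument. Let $S(B)=(j,D(B))$ when $M(B)\in T_j\cup\{b\}$. Consider the events

* $A_0$: the points $M(B')$ and $M(B'')$ lie in the same branch, both farther than $r$ from $b$;
* $A_j$, $1\le j\le k$: they lie in two different branches, neither of which is $T_j$.

Outside $A_0$, either $b$ lies on the geodesic between the two means, or one mean lies between $b$ and the other. Therefore
$$S(B'B'')=S(B')+S(B'')\quad\text{outside }A_0. \tag{6}$$
On $A_0$, the new mean stays in the same branch and $D^*\le D'+D''$. It follows that $G_j^*=G_j'+G_j''$ outside $A_0\cup A_j$. On $A_j$ we have $G_j^*=-|D'-D''|$ and $G_j'+G_j''=-(D'+D'')$. In every case, as in [2, Lemma 1],
$$(G_j^*)^+\le\big((G_j')^++G_j''\big)^+. \tag{7}$$

Let $L_j$ and $R_j$ be the series of Lemma 1 for $F=G_j$. Then $R_j=Q_j-\Delta_j$, where
$$Q_j(z,\lambda)=1-z\,\mathrm Ee^{\lambda g_j(X)}-\mathrm E\big[z^\xi(e^{\lambda G_j^*}-e^{\lambda(G_j'+G_j'')});A_0\big],$$
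$$\Delta_j(z,\lambda)=\mathrm E\big[z^\xi(e^{-\lambda|D'-D''|}-e^{-\lambda(D'+D'')});A_j\big].$$
The expectation over $A_0$ is dominated by
$$2\big(\mathrm E[|z|^{|B|}e^{|\lambda|D(B)};\,d(b,M(B))>r]\big)^2.$$
By (1), (3), (5) and the Cauchy–Schwarz inequality, there is an $\eta>0$ such that this is finite on a neighbourhood of $\{|z|\le1+\eta,\ |\lambda|\le\eta\}$. Thus $Q_j$ is analytic there, and $Q_j(z,0)=1-z$. The series $\Delta_j$ converges for $|z|\le1$ and $\operatorname{Re}\lambda\ge0$.

Since $\mathrm Eg_j(M_n)\to0$, letting $z\uparrow1$ in Lemma 1(c) gives, by monotone convergence on $A_j$,
$$\partial_\lambda Q_j(1,0)=\mathrm E[2\min\{D',D''\};A_j]. \tag{8}$$

Call the branch $T_j$ *light* if $L_j(1,\lambda)<\infty$ for some $\lambda>0$, and *heavy* otherwise.

**Lemma 3.** *Let $k\ge3$. Then all the $m_j$ are finite, at most one branch is heavy, and $\mathrm EG_j(B)<0$ for every light branch. If $T_1$ is heavy then $\mathrm EG_1(B)=0$, the function $R_1(1,\cdot)$ is analytic at $0$, and, for some $\kappa>0$,*
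$$R_1(1,\lambda)=-\kappa\lambda^3+O(\lambda^4),\qquad L_1(1,-\lambda)-1\sim\sqrt\kappa\,\lambda^{3/2}\quad\text{as }\lambda\downarrow0. \tag{9}$$

*Proof.* For all small $\lambda>0$, $Q_j(\cdot,\lambda)$ is strictly decreasing on $[0,1]$, and $\Delta_j(\cdot,\lambda)$ has nonnegative coefficients. So if $R_j(1,\lambda)\ge0$ then $R_j(\cdot,\lambda)>0$ on $[0,1)$, and Lemma 1(b) gives $L_j(1,\lambda)\le1$.

Consequently, for a heavy branch, $R_j(1,\lambda)<0$ for all small $\lambda>0$. For a light branch, $R_j(1,\lambda)\ge0$ for small $\lambda>0$ by Lemma 1(a). Hence $L_j(1,\lambda)\le1$, and the strict form of Jensen's inequality gives $\mathrm EG_j(B)<0$.

By (8), for small $\lambda$ with $\operatorname{Re}\lambda\ge0$,
$$R_j(1,\lambda)=Q_j(1,\lambda)-\lambda\,\partial_\lambda Q_j(1,0)+\mathrm E\Big[\int_{|D'-D''|}^{D'+D''}\lambda(1-e^{-\lambda t})\,dt;\ A_j\Big].$$
As $\lambda\downarrow0$, monotone convergence gives
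$$\frac{R_j(1,\lambda)}{\lambda^2}\to\rho_j:=\tfrac12\partial^2_\lambda Q_j(1,0)+2\sum_{\substack{i,l\ne j\\ i\ne l}}m_im_l. \tag{10}$$
If all the $m_i$ are finite then dominated convergence gives the same limit along the imaginary axis. There $L_j(1,\cdot)$ is a characteristic function, so Lemma 1(a) yields
$$\rho_j=(\mathrm EG_j(B))^2. \tag{11}$$

If $T_j$ is heavy then $\rho_j\le0$. Since $k\ge3$, this forces $m_i<\infty$ for every $i\ne j$. Suppose that $T_1$ and $T_2$ were both heavy. Then all the $m_i$ would be finite, and (11) would give $\mathrm EG_1(B)=\mathrm EG_2(B)=0$. This is impossible, because
$$\mathrm EG_1(B)+\mathrm EG_2(B)=-2(m_3+\dots+m_k)<0.$$

Now let $T_1$ be heavy. The other branches are light, so $G_1(B)^-=\sum_{j\ne1}G_j(B)^+$ has an exponential moment. On $A_1$ we have $D'+D''=(G_1')^-+(G_1'')^-$. Hence $R_1(1,\cdot)$ is analytic at $0$, and by (8) it vanishes there to order at least $2$. It is negative for small $\lambda>0$. For small $\lambda<0$ it equals $(1-L_1(1,\lambda))^2\ge0$. Its leading term is therefore $-\kappa\lambda^\nu$, with $\kappa>0$ and $\nu\ge3$ odd.

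It follows that $|1-L_1(1,-\lambda)|\sim\sqrt\kappa\,\lambda^{\nu/2}=o(\lambda)$ as $\lambda\downarrow0$. On the other hand, $(1-L_1(1,-\lambda))/\lambda$ increases to $\mathrm EG_1(B)$. Thus $\mathrm EG_1(B)=0$, and $m_1<\infty$. Finally, by Fatou's lemma,
$$\liminf_{\lambda\downarrow0}\frac{L_1(1,-\lambda)-1}{\lambda^2}=\liminf_{\lambda\downarrow0}\frac{\mathrm E[e^{-\lambda G_1(B)}-1+\lambda G_1(B)]}{\lambda^2}>0.$$
Hence $\nu\le4$, so $\nu=3$, and (9) follows. ∎

Number the branches so that $m_1\ge\dots\ge m_k$. Note that $\mathrm EG_1(B)=m_1-m_2-\dots-m_k$ when $k\ge3$. Put
$$c_\nu=\mathrm E\,g_1(X)^\nu+\mathrm E\big[(G_1^*)^\nu-(G_1'+G_1'')^\nu\big],\qquad\nu=2,3.$$
Let $Z$ be standard normal, and let $V$ have density (2). The classical formula
$$\int_0^\infty x^{t-1}\mathrm{Ai}(x)\,dx=\frac{\Gamma(t)}{3^{(t+2)/3}\,\Gamma((t+2)/3)}$$
and integration by parts give
$$\mathrm EV^t=3^{-t/3}\,\frac{\Gamma(t+1/2)}{\Gamma(t/3+1/2)},\qquad t\ge0. \tag{12}$$

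**Theorem 2.** *Suppose that $X$ satisfies (1) and is not almost surely constant. Then exactly one of the following holds.*

(i) *We have $k=2$. In this case $0<c_2<\infty$ and*
$$\sqrt n\,g_1(M_n)\xrightarrow{D}\sqrt{c_2}\,Z.$$

(ii) *We have $k\ge3$ and $m_1=m_2+\dots+m_k$. In this case $0<c_3<\infty$ and*
$$n^{2/3}g_1(M_n)\xrightarrow{D}\tfrac12c_3^{1/3}\,V.$$

(iii) *We have $k\ge3$ and $m_1<m_2+\dots+m_k$. In this case $(n\,d(b,M_n))_n$ is tight.*

*Proof.* By Lemma 3 the cases are exhaustive. In (ii) the branch $T_1$ is heavy and $c_3=6\kappa$, while in (iii) all branches are light. We drop the index $1$ from $G$, $L$, $R$ and $Q$.

**Case (i).** We use the quasi-powers argument for additive functionals with small tolls (cf. [9, Chapter IX] and [17]). The event $A_1$ is empty, so $R=Q$. By Rouché's theorem, for small complex $\lambda$,
$$Q(z,\lambda)=(1-z/z(\lambda))\,J(z,\lambda)^2\qquad\text{on }|z|\le1+\eta,$$
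where $z(\lambda)$ and $J$ are analytic and uniformly close to $1$. By (8), $z'(0)=0$, and then $z''(0)=\partial^2_\lambda Q(1,0)=-c_2$.

We have $L=1-J\sqrt{1-z/z(\lambda)}$, and the coefficients of $J$ are $O((1+\eta)^{-n})$. Extracting coefficients gives, uniformly for small complex $\lambda$,
$$\mathrm Ee^{\lambda G(B_n)}=z(\lambda)^{-n}\big(J(z(\lambda),\lambda)+O(1/n)\big).$$
Taking $\lambda=it/\sqrt n$ proves the asserted convergence. Taking logarithms and differentiating at $0$ gives $\mathrm EG(B_n)=O(1)$ and $\operatorname{var}G(B_n)=c_2n+O(1)$.

Suppose that $c_2=0$. Then $G(B_n)$ is tight. The difference $G(B_n)-g_1(X_0)-\sum_iG(C_i)$ is the sum of the terms $G^*-G'-G''$ along the path to the marked leaf. Its absolute mean is at most
$$\sum_{m\ge2}\mathrm E\big[\,|G^*-G'-G''|\ \big|\ \xi=m\big].$$
This series converges, since its terms come from $A_0$ and decay exponentially. So $\sum_iG(C_i)$ is tight.

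However, given the marked shape, the $G(C_i)$ are independent. Those with $|C_i|=1$ are copies of the nondegenerate variable $g_1(X)$. Their number tends to infinity in probability, because $(C_1,\dots,C_\ell)$ converges in law to $(B^1,\dots,B^\ell)$ for every $\ell$. By the central limit theorem, such a sum cannot be tight. Hence $c_2>0$.

**Case (iii), and tightness in case (ii).** Iterating (7) from the marked leaf to the root gives the Lindley bound
$$G_j(B_n)^+\le g_j(X_0)^++\max_{0\le\ell\le H}\sum_{i\le\ell}G_j(C_i).$$
For a light branch, the walk $\sum_iG_j(B^i)$ has negative drift and so a finite maximum. By Lemma 2, $G_j(B_n)^+$ is tight. Since $D=\sum_jG_j^+$, this proves (iii).

In case (ii) the same argument shows that $G(B_n)^-$ is tight. The walk $U_h=\sum_{i\le h}G(B^i)$ is centered. By (9) with $\lambda=h^{-2/3}$, for large $h$,
$$\mathrm EU_h^+=\mathrm EU_h^-\le\lambda^{-1}L(1,-\lambda)^h\le Kh^{2/3}.$$
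Doob's maximal inequality and Lemma 2 now show that
$$n^{-1/3}D(B_n)\ \text{is tight}. \tag{13}$$

**Case (ii): the limit of the generating function.** Fix $s>0$. For $y\ge0$, put
$$z=e^{-s/N},\qquad\lambda=-yN^{-1/3},\qquad\Psi_N(y)=\sqrt N\,(1-L(z,\lambda)).$$
All error terms below are uniform for $y$ in bounded sets.

We have $\mathrm E(1-z^{|B|})=\sqrt{1-z}$. So Hölder's inequality gives, for any $W\ge0$ with a finite fifth moment,
$$\mathrm E[(1-z^{|B|})W]\le K(1-z)^{2/5}, \tag{14}$$
and likewise with $\xi$ in place of $|B|$. Define
$$\Theta_N(s,y)=\sqrt N\,\mathrm E\big[(1-z^{|B|})e^{\lambda G(B)^+}\big]\in[0,\sqrt s\,].$$
Now $0\le e^{\lambda G}-e^{\lambda G^+}\le|\lambda|G^-e^{|\lambda|G^-}$, and $G(B)^-$ has an exponential moment. Since $\frac12<\frac13+\frac25$, (9) and (14) give
$$\Psi_N(y)=-\sqrt\kappa\,y^{3/2}+\Theta_N(s,y)+o(1). \tag{15}$$

Next, the second $\lambda$-derivative of $R(z,\lambda)-R(1,\lambda)$ is $O((1-z)^{2/5})$ near $\lambda=0$. This follows from analyticity for $Q$, and from (14) for $\Delta_1$. Taylor's formula gives
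$$R(z,\lambda)=R(1,\lambda)+1-z+\lambda\,\partial_\lambda R(z,0)+O\big(\lambda^2(1-z)^{2/5}\big).$$
Multiply by $N$, and use (9) and Lemma 1(a). With $\alpha_N=N^{2/3}\partial_\lambda R(z,0)$, which does not depend on $y$, we obtain
$$\Psi_N(y)^2=s-\alpha_Ny+\kappa y^3+o(1).$$

The unknown $\alpha_N$ is determined by a double root, as in Tutte's quadratic method (see [3]). By (15), $\Psi_N(1)$ is bounded, and hence so is $\alpha_N$. Let $\alpha$ be a subsequential limit. The cubic $s-\alpha y+\kappa y^3$ is nonnegative for $y\ge0$. The function $\Psi_N$ is continuous, and $\Psi_N(0)\to\sqrt s$. By (15), it is negative at any sufficiently large fixed $y$ once $N$ is large. The cubic must therefore have a root $y_0>0$, necessarily a double one. Thus
$$s-\alpha y+\kappa y^3=\kappa(y-y_0)^2(y+2y_0),\qquad y_0=(s/2\kappa)^{1/3}.$$
This determines $\alpha$, and continuity determines the sign of $\Psi_N$ on either side of $y_0$. Along the whole sequence, therefore,
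$$\Psi_N(y)\to\Psi(s,y):=\sqrt\kappa\,(y_0-y)\sqrt{y+2y_0}.$$

Fix $y$, and put $\varphi_N(n)=\mathrm E\exp(-yN^{-1/3}G(B_n)^+)$. The functions $\Theta_N(\cdot,y)$ are concave and, by (15), converge to a smooth limit. Hence their derivatives converge as well:
$$N^{-1/2}\sum_nnp_ne^{-sn/N}\varphi_N(n)\to\partial_s\Psi(s,y)=\frac1{2\sqrt s}\Big(1+y\Big(\frac\kappa{4s}\Big)^{1/3}\Big)^{-1/2}.$$

Let $W=(3\kappa/4)^{1/3}V=\frac12c_3^{1/3}V$. Let $\gamma$ be an independent gamma variable with shape $\frac12$ and scale $1$. By (12), $\gamma^{1/3}W$ has the same law as $(\kappa/4)^{1/3}\gamma$. The last limit therefore equals
$$\frac1{2\sqrt s}\,\mathrm E\,e^{-y(\gamma/s)^{1/3}W}=\int_0^\infty e^{-sx}\,\frac{\mathrm Ee^{-yx^{1/3}W}}{2\sqrt{\pi x}}\,dx.$$
This holds for every $s>0$. By the continuity theorem for Laplace transforms of measures [8, Section XIII.1], the measures $N^{-1/2}\sum_nnp_n\varphi_N(n)\delta_{n/N}$ converge on every interval $[1,1+\varepsilon]$. Consequently, if $\varepsilon_N\to0$ slowly enough, then
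$$\frac{\sum_{N\le n\le(1+\varepsilon_N)N}np_n\varphi_N(n)}{\sum_{N\le n\le(1+\varepsilon_N)N}np_n}\to\mathrm Ee^{-yW}. \tag{16}$$

**Case (ii): removing the average.** We claim that $\varphi_N(n)-\varphi_N(N)\to0$ whenever $n=n(N)\ge N$ and $n/N\to1$.

Fix $0<\varepsilon<\frac12$. In both $B_N$ and $B_n$, reveal $C_1,\dots,C_\ell$ until their total size $\sigma$ first reaches or exceeds $(1-\varepsilon)N$. In $B_N$, the remaining sub-bracketing has size $m=N-\sigma\le\varepsilon N$. For $\delta<\varepsilon/2$, summing over the total size $i$ before the last step gives
$$\mathrm P(m\le\delta N)\le\sum_{i<(1-\varepsilon)N}\ \sum_{1\le l\le\delta N}\frac{u_i\,p_{N-l-i}\,u_{l-1}}{u_{N-1}}\le K\varepsilon^{-3/2}\delta^{1/2}.$$
On $\{\sigma<(1-\delta)N\}$, the ratio of the two densities $u_{n-1-\sigma}/u_{n-1}$ and $u_{N-1-\sigma}/u_{N-1}$ tends to $1$ uniformly. We can therefore couple $B_N$ and $B_n$ so that the revealed sequences agree with probability tending to $1$.

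Call the two remainders $\hat B_N$ and $\hat B_n$. Their sizes tend to infinity in probability and are at most $2\varepsilon N$ for large $N$. Given its size, each is a uniform bracketing of i.i.d. data. Sum (5) over the possible sizes of the sub-bracketings containing a remainder. With probability tending to $1$, all of these have their means within distance $r$ of $b$.

On these events, (6) shows that $S(B_N)$ and $S(B_n)$ arise from $S(\hat B_N)$ and $S(\hat B_n)$ by adding the same terms $S(C_\ell),\dots,S(C_1)$ in turn. Addition is $1$-Lipschitz, so
$$|G(B_n)^+-G(B_N)^+|\le D(\hat B_n)+D(\hat B_N).$$
Hence
$$\limsup_{N\to\infty}|\varphi_N(n)-\varphi_N(N)|\le2\sup_m\mathrm E\min\{1,\ y(2\varepsilon)^{1/3}m^{-1/3}D(B_m)\}.$$
By (13), the right-hand side tends to $0$ with $\varepsilon$. This proves the claim.

Together with (16), the claim gives $\varphi_N(N)\to\mathrm Ee^{-yW}$ for all $y\ge0$. Thus $N^{-1/3}G(B_N)^+\xrightarrow{D}W$. Since $G(B_N)^-$ is tight, (ii) follows. ∎

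**Remark 1.** As for the inductive mean [2], tightness in (iii) cannot always be improved to convergence. If $X$ is uniform on the three points of the tripod at distance $1$ from the origin, then $n\,d(b,M_n)$ is an integer with the same parity as $n$.

## 4. Tripods and spiders

Let $T$ be a $k$-spider with origin $\mathbf 0$, where $k\ge3$. Assume (1), and assume that every open leg has positive probability. In this section $g_j,G_j,D,A_j,L_j$ and $R_j$ are defined relative to $\mathbf 0$, whether or not $b=\mathbf 0$. Relation (6) then holds without exception, so
$$R_j(z,\lambda)=1-z\,\mathrm Ee^{\lambda g_j(X)}-\Delta_j(z,\lambda).$$
Case (i) of Theorem 2 occurs precisely when $b\ne\mathbf 0$. Recall that the barycenter is $(j,\mathrm Eg_j(X))$ if $\mathrm Eg_j(X)>0$ for some $j$, and is $\mathbf 0$ otherwise (see [2] and [16]).

**Proposition 1.** *Under the assumptions of this section, the following statements hold.*

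(a) *For every $j$,*
$$g_j(b)=\mathrm Eg_j(X)+\mathrm E[2\min\{D',D''\};A_j]>\mathrm Eg_j(X). \tag{17}$$
*In particular, $b$ is the barycenter if and only if $b=\mathbf 0$. Case (i) holds whenever $\mathrm Eg_j(X)\ge0$ for some $j$.*

(b) *If the law of $X$ is invariant under cyclic permutation of the legs, then case (iii) holds.*

(c) *If the law $\mathcal L_0$ is in case (iii) and $\mathcal L_1$ is in case (i), then $(1-t)\mathcal L_0+t\mathcal L_1$ is in case (ii) for some $t\in(0,1)$.*

*Proof.* To obtain (17), let $z\uparrow1$ in Lemma 1(c), and use Theorem 1 and $\mathrm P(A_j)>0$. The rest of (a) follows from the description of the barycenter. In (b), symmetry gives $b=\mathbf 0$ and $m_1=\dots=m_k$.

To prove (c), choose $a$ so that (1) holds for both laws. We show that case (iii) holds if and only if, for each $j$, there is a $\lambda\in(0,a)$ with $R_j(1,\lambda)>0$.

In case (iii), every leg is light and has $\mathrm EG_j(B)<0$. So $L_j(1,\lambda)<1$ for small $\lambda>0$, and $R_j(1,\lambda)>0$. Conversely, $R_j$ is decreasing in $z$, so $R_j(1,\lambda)>0$ implies that $L_j(1,\lambda)\le1$ by Lemma 1(b). Then
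$$\sum_nnp_n\,\mathrm Eg_j(M_n)^+=\mathrm EG_j(B)^+<\infty.$$
Since $\sum_nnp_n=\infty$, this forces $g_j(b)\le0$. If this holds for every $j$, then $b=\mathbf 0$ and all legs are light.

For fixed $\lambda>0$, $\Delta_j(1,\lambda)$ is the expectation of a bounded function of $(B',B'')$. The law of this pair is continuous in $t$ in total variation. Hence the set of $t$ in case (iii) is open in $[0,1]$. So is the set of $t$ in case (i), because $b$ is continuous in $t$ by Theorem 1. These two sets are disjoint and nonempty, so they cannot cover $[0,1]$. ∎

On the tripod, with $\mu_j=\mathrm Eg_j(X)^+$, formula (17) reads
$$g_1(b)=\mu_1-\mu_2-\mu_3+4\int_0^\infty\mathrm P(G_2(B)>t)\,\mathrm P(G_3(B)>t)\,dt.$$
Thus, at the threshold $\mu_1=\mu_2+\mu_3$ for the inductive mean, the limit of the randomly bracketed mean has already left the vertex. The next example measures this effect.

**Example 1.** (*One frequent candidate.*) Let $0<p<1$. Let $X=(1,1)$ with probability $p$, and $X=(j,1)$ with probability $(1-p)/(k-1)$ for each $j=2,\dots,k$. The barycenter is at distance $(2p-1)_+$ from the origin. We show that, in contrast,
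$$\lim_{k\to\infty}d(\mathbf 0,b)=\big((2\sqrt p-1)_+\big)^2, \tag{18}$$
and that case (iii) holds for all large $k$ if $p<\frac14$.

By symmetry, $b$ lies on the first leg, so $g_1(b)=d(\mathbf 0,b)=-g_2(b)$. As $k\to\infty$, the observations in $B$ outside the first leg lie on distinct legs with probability tending to $1$. Hence $G_1(B)$ converges in total variation to a variable $G\ge-1$. This variable is computed from signs $\pm1$ by ordinary addition, except that $(-1)+(-1)$ gives $0$.

Put $w=\mathrm P(G=-1)$ and $w_+=\mathrm P(G>0)$. The decomposition of $B$ gives $w=\frac12(1-p)+w(1-w-w_+)$, that is, $2w(w+w_+)=1-p$. Also, $\mathrm P(A_1)\to w^2$ and $\mathrm P(A_2)\to w^2+2ww_+$. Set $\theta=2p-1+2w^2$. Since $\min\{D',D''\}\ge1$ on $A_j$, (17) gives
$$\liminf_{k\to\infty}g_1(b)\ge\theta,\qquad\liminf_{k\to\infty}g_2(b)\ge-1+2(w^2+2ww_+)=-\theta.$$
Therefore $d(\mathbf 0,b)\to\theta$.

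For $0<y\le1$, the argument of Lemma 1(a) gives
$$(1-\mathrm Ey^G)^2=y^{-2}(1-y)\chi(y),\qquad\chi(y)=py^2-(1-p-w^2)y+w^2. \tag{19}$$
Thus $\chi\ge0$ on $(0,1]$, and $\chi(1)=\theta$. There are two possibilities.

If $\theta=0$ then $\chi(y)=(1-y)(\frac12-p-py)$. Nonnegativity forces $p\le\frac14$.

If $\theta>0$ then (19) and $\mathrm Ey^G\le1/y$ show that $\mathrm Ey^G<1$ just below $y=1$. Since $\mathrm Ey^G\to\infty$ as $y\to0$, the polynomial $\chi$ has a root in $(0,1)$, which must be double. This gives $w=1-\sqrt p$, and the root is $w/\sqrt p<1$. Hence $p>\frac14$ and $\theta=(2\sqrt p-1)^2$. This proves (18).

Finally, let $p<\frac14$. For fixed $\lambda>0$, $R_1(1,\lambda)$ converges as $k\to\infty$ to the right-hand side of (19) at $y=e^\lambda$. This limit is positive for small $\lambda$. As in the proof of Proposition 1(c), for large $k$ we have $b=\mathbf 0$ and the first leg is light. The other legs are light by symmetry, since at most one leg can be heavy. Thus case (iii) holds.

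The criterion in Theorem 2 has the same form as the one for the inductive mean, with the moments of one observation replaced by the moments $m_j$ of a bracketed sum. We have no closed formula for these in general. They are constrained by (10) and (11), which on the tripod with $b=\mathbf 0$ give
$$2(m_1m_2+m_1m_3+m_2m_3)-m_1^2-m_2^2-m_3^2=\tfrac12\,\mathrm E\,d(\mathbf 0,X)^2.$$
We have not shown that the critical value $t$ in Proposition 1(c) is unique, nor determined how far (1) can be weakened in Theorem 2.
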